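# Wisdom of Crowds Under Miscalibrated Self-Confidence Adaptation: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group that pools noisy measurements by French-DeGroot averaging may end up with a poor estimate if a few members hold most of the social power. Como, Fagnani and Proskurnikov showed that self-interest repairs this defect. If the agents revise their self-confidence values one at a time, each minimizing the variance of her own final estimate, then the group approaches the optimal linear estimator on every strongly connected aperiodic network.

Their result assumes that every agent knows how accurate she is. We determine how far this assumption can be relaxed. A revising agent believes her precision to be $\beta$ times its true value, where $\beta$ may be random and its law may depend on the agent. Let $\chi>0$ be the precision-weighted mean of $(\beta-1)^2$. We assume that no agent is initially stubborn, that the precisions and the factors $\beta$ are bounded away from zero and infinity, and that the crowd is not underconfident on average. For a large number $n$ of agents, on every such network, the threshold is $\chi=1$. Below it, the long-run variance is asymptotically $1/(1-\chi)$ times the optimum. At it, the time-averaged variance is $O(n^{-1/2})$. Above it, the time-averaged variance is bounded below by a positive constant independent of $n$.

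For agents with unit variances and a common overconfidence factor $b>1$, we find the long-run precision to leading order. It is $b(2-b)n$ for $b<2$, $2\sqrt n$ for $b=2$, and $b/(b-2)$ for $b>2$.

## I. Introduction

A large group of people with uncorrelated, unbiased guesses about an unknown quantity has enough information to estimate it almost perfectly. Whether the group does so depends on how the guesses are combined. In the averaging model of French (1956) and DeGroot (1974), the consensus is a weighted mean of the initial guesses, and the weights are called social powers. Golub and Jackson (2010) proved that a growing crowd is wise, meaning that its error vanishes, exactly when the largest social power tends to zero. Finite-time counterparts are studied by Bullo et al. (2020).

Social powers depend both on the network and on the weight that each agent keeps on her own opinion. Como et al. (2022) introduced a game in which the network is fixed and every agent chooses this self-confidence value to minimize the variance of her final estimate. Its strict Nash equilibria are exactly the profiles that produce the optimal linear estimator. Como et al. (2025, Theorem 3) then proved that asynchronous best responses converge to this set, and proposed the study of other learning dynamics. Myopic adaptation thus makes every strongly connected aperiodic network wise.

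To play a best response, an agent must know her own precision relative to that of the others. Experiments show that people tend to give too much weight to their own information (Yaniv 2004, Weizsäcker 2010). We therefore ask how large an error of self-assessment the adaptation can tolerate.

A static calculation suggests that bounded errors are harmless: multiplying the optimal weights by bounded factors changes the variance by a bounded factor. We show that this suggestion is wrong for the dynamics. Each agent responds to values that earlier agents have already inflated, so errors compound. Beyond an explicit threshold, the variance exceeds the optimum by a factor of order $n$, the largest order possible for agents of comparable precision.

The closest earlier results are those of Como et al. (2022, 2025), which concern agents who know their precisions. We know of no earlier analysis of this game with miscalibrated agents. Banerjee and Compte (2023) study a related strategic choice of averaging weights, with errors in the transmission of opinions. In sequential models with binary actions, Bernardo and Welch (2001) find that moderate overconfidence can benefit society. Arieli et al. (2023) prove that mildly underestimating the signals of others helps learning, while doing so excessively destroys it. In those sequential models every agent acts once, and the threshold of Arieli et al. concerns tail exponents of the signal distributions. Here the agents revise indefinitely, and the threshold is a second moment of their errors.

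### Contributions of this paper

First, we prove a lower bound. Let $\chi$ be the precision-weighted mean squared relative error of self-assessment. Suppose that precisions and calibration factors are bounded away from zero and infinity, that the crowd is not underconfident on average (Assumption 1), and that nobody is initially stubborn. If $\chi>1$, then the time-averaged variance of a large crowd stays above a positive constant, on every network (Theorem 1(iii)). This holds even if the agents start at an optimal equilibrium and their errors have mean zero.

Second, we show that this is the exact limit. Under the same assumptions the crowd is wise for $0<\chi\le1$, and for $\chi<1$ it retains asymptotically the fraction $1-\chi$ of the optimal precision (Theorem 1(i) and (ii)). For $\chi<1$, half of this fraction is guaranteed in expectation in the long run, for every $n$ and without Assumption 1 (Proposition 1).

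Third, for identical overconfident agents we find the leading constants in all three regimes, together with the transient that starts from an optimal equilibrium (Theorem 2).

The proofs use the standard drift method for Markov chains (Meyn and Tweedie 2009). The main difficulty is that social power can concentrate on a few agents, so that one revision may change the variance by a large factor. The test functions are chosen to control these revisions.

### Structure of the paper

Section II describes the model. Section III studies a single revision. Section IV establishes the threshold, and Section V treats identical agents. Section VI gives examples and Section VII concludes. One technical proof is deferred to the Appendix.

### Notational conventions

The all-ones vector is $\mathbf 1$, the diagonal matrix with diagonal $z$ is $[z]$, and $[s]_+=\max\{s,0\}$. A prime denotes transposition. Logarithms are natural.

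## II. Problem Setup and Preliminary Results

### A. Social powers and distributed estimation

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. A *network* is an irreducible aperiodic row-stochastic matrix $P$, and $\pi$ denotes its invariant probability vector. The initial opinions are uncorrelated unbiased measurements of a common scalar, with variances $\sigma_i^2>0$ and *precisions* $\tau_i=\sigma_i^{-2}$. Given a self-confidence profile $z\in[0,1]^n$, the opinion vector is repeatedly multiplied by $W(z)=(I-[z])P+[z]$. Agent $i$ is *stubborn* if $z_i=1$.

We use the following facts from Como et al. (2025, Lemmas 1 and 2, Remark 2, Proposition 2 and Corollary 1). If no agent is stubborn, the powers of $W(z)$ converge to $\mathbf 1p'$, where $p$ is the probability vector with
$$p_i\propto\frac{\pi_i}{1-z_i}.$$
If $k$ is the only stubborn agent, the same holds with $p_k=1$. The consensus has variance and precision
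$$V=\sum_ip_i^2\sigma_i^2,\qquad U=1/V.$$
The largest precision over all probability vectors $p$ is $U_*=\sum_i\tau_i$, attained at $p_i=\mu_i:=\tau_i/U_*$. We write $V_{\min}=1/U_*$. The set of optimal profiles, which is also the set of strict Nash equilibria, is
$$\mathcal Z^*=\{z\in[0,1)^n:\ 1-z_i=\alpha\pi_i\sigma_i^2\text{ for some }\alpha>0\text{ and all }i\}.$$

### B. Problem setup

An agent $k$ with *calibration factor* $\beta>0$ believes her precision to be $\beta\tau_k$. Her perceived cost is
$$\frac{p_k^2\sigma_k^2}{\beta}+\sum_{j\ne k}p_j^2\sigma_j^2.\tag{1}$$
She is overconfident if $\beta>1$. Her choices would be the same if she knew her own variance and multiplied everybody else's by $\beta$.

**Definition 1.** Let $\nu_1,\dots,\nu_n$ be probability laws on $(0,\infty)$. The *miscalibrated best response dynamics* $Z(t)$ starts from a profile $Z(0)\in[0,1)^n$. At each step an agent $k$ is drawn uniformly and a factor $\beta$ is drawn from $\nu_k$, independently of the past and of the measurements. Agent $k$ then moves to the value of $z_k\in[0,1]$ that minimizes (1).

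Point masses $\nu_i$ describe agents with fixed biases. The case $\beta\equiv1$ is the dynamics of Como et al. (2025). For a function $h$, put
$$\langle h(\beta)\rangle=\sum_i\mu_i\int h\,d\nu_i,\qquad \chi=\langle(\beta-1)^2\rangle.$$
We call $\chi$ the *miscalibration* of the crowd. Note that $\langle\beta(2-\beta)\rangle=1-\chi$.

**Assumption 1.**

(a) For some $K\ge1$, all precisions $\tau_i$ and the supports of all $\nu_i$ lie in $[1/K,K]$.

(b) $\langle\beta\rangle\ge1$.

Part (b) covers both overconfidence and unbiased noise. No condition is imposed on $\pi$.

For a function $f$ of the profile, let $\overline{\rm av}[f]$ and $\underline{\rm av}[f]$ be the upper and lower limits of $T^{-1}\sum_{t<T}f(Z(t))$ as $T\to\infty$.

**Problem statement.** We seek the values of $\chi$ for which the crowd is *wise*, in the sense that $\overline{\rm av}[V]\to0$ as $n\to\infty$, and the amount of precision that is lost.

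## III. Best-Response Maps and Their Effect on the Variance

### A. The miscalibrated best response

We describe a profile $z\in[0,1)^n$ by the variables
$$w_i=\frac{\pi_i\sigma_i^2}{1-z_i}\in[\underline w_i,\infty),\qquad \underline w_i=\pi_i\sigma_i^2.$$
For any positive vector $w$, set
$$A=\sum_i\tau_iw_i,\qquad B=\sum_i\tau_iw_i^2,\qquad m=\frac BA .$$
The sums $A$ and $B$ are those of Como et al. (2025). We have $p_i=\tau_iw_i/A$ and $V=B/A^2$. Also define
$$q_i=\frac{\tau_iw_i^2}{B},\qquad u_i=\frac{w_i}{m}.$$
Then $q$ is a probability vector, and
$$\tau_iu_i=p_iU,\qquad\tau_iu_i^2=q_iU.\tag{2}$$

A subscript $-k$ means that a quantity is computed with agent $k$ left out of the sums. For instance, $V_{-k}=B_{-k}/A_{-k}^2\ge V_{\min}$. The number $m_{-k}=A_{-k}V_{-k}$ is a weighted mean of the $w_j$ with $j\ne k$. Hence
$$\max_{j\ne k}\mu_jw_j\le m_{-k}\le\max_{j\ne k}w_j.\tag{3}$$

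The next lemma adapts Proposition 3 of Como et al. (2025).

**Lemma 1.** If no agent is stubborn, the unique minimizer of (1) is $w_k=\max\{\underline w_k,\beta m_{-k}\}$. In particular, $Z(t)\in[0,1)^n$ for all $t$.

*Proof.* The perceived cost equals
$$\frac{p_k^2}{\beta\tau_k}+(1-p_k)^2V_{-k},$$
and $p_k$ increases continuously to $1$ as $z_k$ increases to $1$. This quadratic in $p_k$ is strictly convex. Its minimum is at $p_k/(1-p_k)=\beta\tau_kV_{-k}$, that is, at $w_k=\beta m_{-k}$. Imposing $w_k\ge\underline w_k$ gives the claim. ∎

Call a revision *free* if $\beta m_{-k}\ge\underline w_k$. Let $w^+$ be $w$ with $w_k$ replaced by $\beta m_{-k}$, whether or not the revision is free. A superscript $+$ denotes evaluation at $w^+$. We write $\mathbf E$ for expectation over one draw of $(k,\beta)$, and
$$\mathcal Lf(w)=\mathbf Ef(w^+)-f(w).$$

With $a=\tau_kV_{-k}$, we have $A^+=A_{-k}(1+\beta a)$ and $B^+=B_{-k}(1+\beta^2a)$. Therefore
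$$V_{-k}=V\,\frac{1-q_k}{(1-p_k)^2},\qquad V^+=V_{-k}\,\frac{1+\beta^2a}{(1+\beta a)^2}.\tag{4}$$
Taking reciprocals and using (2) gives the identities
$$U_{-k}=U-\tau_ku_k(2-u_k)+\tau_k(1-u_k)^2\frac{q_k}{1-q_k},\tag{5}$$
$$U^+=U_{-k}+\tau_k\beta(2-\beta)+\frac{\tau_k^2\beta^2(\beta-1)^2}{U_{-k}+\beta^2\tau_k}.\tag{6}$$

**Remark 1.** These identities suggest where the threshold lies. If the last terms of (5) and (6) are ignored, the expected change of $U$ in one step is $((1-\chi)U_*-U)/n$. The factor $\beta(2-\beta)$ reflects the classical quadratic dependence of the error on the weight in a combination of two forecasts (Bates and Granger 1969). The ignored term of (5), however, can be of order $n$, and the proofs must deal with it.

Both ignored terms are nonnegative, which already yields a general guarantee.

**Proposition 1.** Let $\chi<1$. For every $n\ge2$, every network, all precisions and every $Z(0)\in[0,1)^n$,
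$$\mathbb E\,U(Z(t))\ge\frac{1-\chi}2\left(1-e^{-2t/n}\right)U_*,\qquad t\ge0.$$

*Proof.* We claim that the precision after a revision is at least
$$U+\tau_k\beta(2-\beta)-2\tau_ku_k.\tag{7}$$
By (5) and (6), $U^+$ is at least (7). This settles free revisions.

Otherwise $\beta m_{-k}<\underline w_k\le w_k$. The true variance is convex in $p_k$, so the new precision is at least $\min\{U,U^+\}$. Since $m$ lies between $w_k$ and $m_{-k}$, we have
$$u_k\ge\min\{1,\beta\}\ge\beta(2-\beta)/2.$$
Thus $U$ is also at least (7), and the claim follows.

By (2), the expectation of (7) is $(1-2/n)U+(1-\chi)U_*/n$. Iterating this bound proves the proposition. ∎

### B. One-step estimates

From now on, Assumption 1 holds and $\chi>0$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $K$ and $\chi$. So does the meaning of "$n$ large". Put
$$X=V/V_{\min},\qquad Q=\sum_iq_i^2,\qquad\delta_k=V_{-k}/V-1.$$
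We will repeatedly use the bounds
$$\frac1{Kn}\le V,\,V_{-k}\le K,\qquad X\ge1,\qquad\frac{nV}K\le X\le KnV,\qquad\sum_ip_i^2\le KV.\tag{8}$$

**Lemma 2.** For $n$ large, the following hold at every positive vector $w$.

(i) We have $\sum_k|\delta_k|=O(1)$ and $\sum_k\delta_k^2=O(V+Q)$. Moreover, $\sum_k\delta_k-1$ is both $O(\sqrt V)$ and $O(V+Q)$.

(ii) If $h=O(1)$ on $[1/K,K]$ and $j\in\{1,2\}$, then
$$n\,\mathbf E[h(\beta)\tau_kV_{-k}^j]=V^{j-1}\big(\langle h(\beta)\rangle X+O(V)\big).$$

(iii) The drifts of $V$ and $\log V$ satisfy
$$n\mathcal LV=V\Big(\sum_k\delta_k-(1-\chi)X+O(nV^2)\Big),\tag{9}$$
$$n\mathcal L\log V=1-(1-\chi)X+O\big((V+Q)\log n+nV^2\big).\tag{10}$$

(iv) There is a function $\zeta$ of $(w,k,\beta)$ such that $U^+\ge U+\zeta$, $\zeta=O(1)$, and
$$\mathbf E\zeta\ge(1-\chi)\frac{U_*}n+cV-\frac{2U}n.\tag{11}$$

*Proof.* (i) We have
$$\delta_k=2p_k-q_k+O(p_k^2+p_kq_k).$$
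For $p_k\le1/2$ this follows by expanding (4). For $p_k>1/2$ it holds because $V\ge1/(4K)$, and so $\delta_k=O(1)$. Now sum over $k$, using (8) and the bounds $\sum_kp_kq_k\le\sqrt{KV}$ and $\sum_kp_kq_k\le KV+Q$.

(ii) By (i), $V_{-k}^j=V^j(1+O(|\delta_k|))$. Also $n\mathbf E[h(\beta)\tau_k]=\langle h(\beta)\rangle U_*$.

(iii) Since $a=O(V)=O(1)$, equation (4) shows that both $V^+/V_{-k}-1$ and $\log(V^+/V_{-k})$ equal $-\beta(2-\beta)a+O(V^2)$. Together with (ii) and $V=O(nV^2)$, this gives (9). Since $1+\delta_k\ge1/(K^2n)$, we have $\log(1+\delta_k)=\delta_k+O(\delta_k^2\log n)$. Then (i) gives (10).

(iv) Take $\zeta=U^+-U_{-k}-\min\{\tau_k,2\tau_ku_k\}$. Equation (5) gives $U^+\ge U+\zeta$, and (6) gives $\zeta=O(1)$. The last term of (6) is at least $c(\beta-1)^2\tau_kV_{-k}$. By (ii), its expectation is at least $c(\chi X-O(V))/n$, which for large $n$ is at least a positive constant times $V$. Finally, $\mathbf E[2\tau_ku_k]=2U/n$. ∎

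## IV. Asynchronous Best Response Dynamics

### A. Escalation of self-confidence

The network enters the evolution of $w$ only through the constraints $w_i\ge\underline w_i$. These eventually stop binding, even when the errors are unbiased.

**Proposition 2.** Let Assumption 1 hold, let $\chi>0$, and let $n$ be large. With probability one, all but finitely many revisions are free and $Z(t)\to\mathbf 1$.

*Proof.* See the Appendix. ∎

**Corollary 1.** Under the same hypotheses, for every bounded Borel function $f$ on $(0,\infty)^n$, almost surely
$$\overline{\rm av}[\mathcal Lf]=\underline{\rm av}[\mathcal Lf]=0.$$

*Proof.* The variables $f(w^+(t))-f(w(t))-\mathcal Lf(w(t))$ are bounded martingale differences, so their time average tends to zero almost surely. By Proposition 2, $w^+(t)=w(t+1)$ for all large $t$. Hence the partial sums of $f(w^+(t))-f(w(t))$ remain bounded. ∎

The bound on $f$ may depend on $n$. All test functions below are bounded in this sense, by (8).

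### B. The threshold

Below the threshold, we first show that social power rarely concentrates.

**Lemma 3.** Let Assumption 1 hold, let $0<\chi<1$, and let $n$ be large. Almost surely,
$$\overline{\rm av}[X^4]\le C,\qquad\overline{\rm av}[XQ]\le C/n.$$

*Proof.* Put $\gamma=(1-\chi)/K$ and $f=(U+L)^{-3}$, where the constant $L$ is at least twice the bound on $|\zeta|$. Since $f$ decreases in $U$, Taylor's formula and (11) give
$$\mathcal Lf\le\frac{-3\,\mathbf E\zeta+C/L}{(U+L)^4}\le\frac{-3\gamma+C/L}{(U+L)^4}+\frac6{n(U+L)^3},$$
with $C$ independent of $L$. Fix $L$ so that $C/L\le\gamma$. For $s\ge0$ we have $6s^3/n\le\gamma s^4+O(n^{-4})$, and so
$$\mathcal Lf\le-\gamma(U+L)^{-4}+O(n^{-4}).$$
Since $V\le(1+KL)/(U+L)$, Corollary 1 yields $\overline{\rm av}[V^4]=O(n^{-4})$. This is the first claim.

For the second claim, consider
$$J=A^{-4}\sum_i\tau_iw_i^4=\sum_ip_i^4\sigma_i^6 .$$
It satisfies $J\le KV^2$ and $Q\le KJ/V^2=O(n^2J)$. Let $r_k$ be the share of the $k$th term in this sum. Then
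$$\frac{J_{-k}}J=\frac{1-r_k}{(1-p_k)^4}=1+4p_k-r_k+O(p_k^2+p_kr_k).$$
The expansion is valid also for $p_k>1/2$, where $J\ge c$ and $J_{-k}\le K^3$. Since $J_{-k}\le KV_{-k}^2=O(V^2)$,
$$J^+=\frac{J_{-k}+\beta^4\tau_kV_{-k}^4}{(1+\beta a)^4}=J_{-k}(1-4\beta a)+O(V^4).$$
Averaging as in Lemma 2(i) and (ii), we obtain
$$n\mathcal LJ=J\big(3-4\langle\beta\rangle X+O(\sqrt V)\big)+O(nV^4).$$
Now $\langle\beta\rangle\ge1$, $X\ge1$ and $\sqrt V=O(X/\sqrt n)$. Hence, for large $n$,
$$n\mathcal LJ\le-XJ/2+O(X^4/n^3).$$
Corollary 1 and the first claim give $\overline{\rm av}[XJ]=O(n^{-3})$, which proves the second claim. ∎

We can now prove the main result.

**Theorem 1.** For every $K\ge1$ and $\chi>0$ there are constants $n_0,c,C>0$ with the following property. Consider any network with $n\ge n_0$ agents who satisfy Assumption 1 with bound $K$ and have miscalibration $\chi$. For every $Z(0)\in[0,1)^n$, with probability one:

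(i) if $\chi<1$, then
$$\overline{\rm av}\left[\Big((1-\chi)\frac V{V_{\min}}-1\Big)^2\right]\le\frac{C\log n}n;$$

(ii) if $\chi=1$, then $\overline{\rm av}[V]\le C/\sqrt n$;

(iii) if $\chi>1$, then $\underline{\rm av}[V]\ge c$.

*Proof.* (i) Put $\rho=1-\chi$ and $f=\rho X-\log X$. By (9), (10) and Lemma 2(i), and using $X\ge1$ and $V=O(nV^2)$,
$$\begin{aligned}n\mathcal Lf&=\rho X(1-\rho X)-(1-\rho X)+O\big(X(Q+nV^2)\log n\big)\\&=-(1-\rho X)^2+O\big((XQ+X^3/n)\log n\big).\end{aligned}$$
The claim follows from Corollary 1 and Lemma 3.

(ii) Put $N=\sqrt n$ and $f=-Ne^{-U/N}$. This function increases in $U$, so Lemma 2(iv) gives
$$\mathcal Lf\ge Ne^{-U/N}\,\mathbf E\big[1-e^{-\zeta/N}\big]\ge e^{-U/N}\Big(cV-\frac{2U}n-\frac CN\Big).$$
We have $Ve^{-U/N}\ge V-1/N$ and $Ue^{-U/N}\le N$. Thus $\mathcal Lf\ge cV-O(1/N)$, and Corollary 1 applies.

(iii) The precision itself is unsuitable as a test function, because of the last term of (5). We use the capped precision
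$$f=\frac1{V+\lambda},\qquad\lambda=\frac Ln,$$
with a constant $L$ to be chosen. Writing $\Delta=V^+-V$, we have exactly
$$(V+\lambda)^2\,\mathcal Lf=-\mathbf E\Delta+\mathbf E\,\frac{\Delta^2}{V^++\lambda}.\tag{12}$$
By (8), (9) and Lemma 2(i),
$$\mathbf E\Delta\ge\frac{\chi-1}KV^2-O(V^{5/2}).$$

To bound the last term of (12), split $\Delta=V\delta_k+(V^+-V_{-k})$. By (4), $V^+\ge cV_{-k}$ and $V^+-V_{-k}=O(V_{-k}^2)$. Therefore
$$\mathbf E\,\frac{\Delta^2}{V^++\lambda}\le\frac{2V^2}{n\lambda}\sum_k\delta_k^2+2\,\mathbf E\,\frac{(V^+-V_{-k})^2}{V^+}\le\frac{CV^2}L+CV^3,$$
with $C$ independent of $L$. Substituting into (12) gives
$$\mathcal Lf\le\Big(\frac V{V+\lambda}\Big)^2\Big(-\frac{\chi-1}K+\frac CL+C\sqrt V\Big).$$

Fix $L$ so that $C/L\le(\chi-1)/(2K)$. By (8), $V/(V+\lambda)$ lies between $1/(1+KL)$ and $1$. Consequently, at every $w$,
$$\mathcal Lf\le-\frac{\chi-1}{2K(1+KL)^2}+C\sqrt V.$$
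Corollary 1 now bounds $\underline{\rm av}[\sqrt V]$ below by a positive constant. Jensen's inequality completes the proof. ∎

**Remark 2.** Every profile in $[0,1)^n$ has $V\le K$, so the order of the bound in (iii) cannot be improved. Note also that $\mathbf 1$ lies in the closure of $\mathcal Z^*$. By Proposition 2, the Euclidean distance from $Z(t)$ to $\mathcal Z^*$ tends to zero in all three regimes. For miscalibrated agents, convergence to $\mathcal Z^*$ in this sense does not imply that the estimate is good.

**Remark 3.** Assumption 1(b) cannot be dropped from (i). Take $P$ doubly stochastic, equal variances, and a common factor $\beta<1$. By Lemma 1 the profile $z=0$ never changes, and it has $V=V_{\min}$. Proposition 1 still applies to such crowds.

## V. Uniform Overconfidence

In this section $\sigma_i^2=1$ for every $i$, and $\beta\equiv b>1$. Assumption 1 holds with $K=b$, and $\chi=(b-1)^2$. The precision $U=1/\sum_ip_i^2\in[1,n]$ is then the effective number of agents whose measurements are used.

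**Lemma 4.** Let $\mathcal I=\{w:\ w_i\le b\,m_{-j}\text{ for all }i,j\}$. Every profile of $\mathcal Z^*$ belongs to $\mathcal I$. Every revision from $\mathcal I$ is free and leads to $\mathcal I$. For large $n$, the dynamics enters $\mathcal I$ almost surely.

*Proof.* Profiles in $\mathcal Z^*$ have constant $w$, which proves the first claim. The identity
$$m_{-j}=m-\frac{w_j(w_j-m)}{A-w_j}$$
shows that $m_{-j}$ is smallest when $w_j$ is a largest coordinate. Hence $w\in\mathcal I$ whenever some largest coordinate satisfies $w_k=b\,m_{-k}$.

In $\mathcal I$ we have $b\,m_{-k}\ge\max_iw_i\ge\underline w_k$. So a revision by $k$ is free and makes $w_k=b\,m_{-k}$ a largest coordinate.

Finally, by Proposition 2 some revision strictly increases $\max_iw_i$. That revision is free and produces a largest coordinate, so it leads to $\mathcal I$. ∎

**Theorem 2.** Consider agents with unit variances and a common factor $b>1$, on any network. Define
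$$U_n(b)=\begin{cases}b(2-b)\,n,&1<b<2,\\ 2\sqrt n,&b=2,\\ b/(b-2),&b>2.\end{cases}$$
There are $n_0$ and $C$, depending only on $b$, such that the following hold for $n\ge n_0$.

(i) For every $Z(0)\in[0,1)^n$, almost surely
$$\overline{\rm av}\left[\Big|\frac U{U_n(b)}-1\Big|\right]\le Cn^{-1/4}.$$

(ii) Let $Z(0)\in\mathcal Z^*$, and let $\phi_t=1-(1-1/n)^t$ be the expected fraction of agents who have revised by time $t$. Then, for every $t\ge0$,
$$\mathbb E\left|\frac{U(Z(t))}n-\big[1-(b-1)^2\phi_t\big]_+\right|\le\frac C{\sqrt n}.$$

*Proof.* We first reduce the dynamics to a perturbed scalar recursion. Let $w\in\mathcal I$. Since $m\ge\min_jm_{-j}$, we have $u_k\le b$. Moreover,
$$\frac{q_k}{1-q_k}=\frac{w_k^2}{B_{-k}}\le b^2V_{-k}\le b^2.$$
The last term of (5) is therefore $O(q_k)$, and $q_k=u_k^2/U\le bu_k$. By (2), $\sum_ku_k=\sum_ku_k^2=U$. Thus
$$U_{-k}-U=O(u_k),\qquad\sum_k(U_{-k}-U)=-U+O(1).\tag{13}$$

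Put $D=b^2(b-1)^2$ and, for $y\ge0$,
$$G(y)=y+b(2-b)+\frac D{y+b^2},\qquad\Phi(y)=G(y)-\frac yn.$$
By (6), $U^+=G(U_{-k})$. The function $G$ is $1$-Lipschitz, and its last term changes by $O(|U_{-k}-U|/U)$ between $U$ and $U_{-k}$. By (13), the conditional mean of $U^+$ is $\Phi(U)+O(1/n)$ and its conditional variance is $O(U/n)$.

For $x,y\ge0$,
$$\Phi(x)-\Phi(y)=(1-\kappa(x,y))(x-y),\qquad\kappa(x,y)=\frac1n+\frac D{(x+b^2)(y+b^2)}.$$
Since $D<b^4$, we have $1/n\le\kappa\le1$ for large $n$. In particular $\Phi$ is nondecreasing, and $\Phi(0)=1$. By convexity, $((1-\kappa)d+\varepsilon)^2\le(1-\kappa)d^2+\varepsilon^2/\kappa$ for all real $d$ and $\varepsilon$. It follows that, for every $w\in\mathcal I$ and $y\ge0$,
$$\mathbf E\,(U^+-\Phi(y))^2\le(1-\kappa(U,y))(U-y)^2+O(U/n).\tag{14}$$

(i) Let $y_n$ be the unique positive fixed point of $\Phi$. It solves
$$\frac{y_n}n=b(2-b)+\frac D{y_n+b^2}.$$
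For $b<2$ this gives $y_n=b(2-b)n+O(1)$. For $b=2$ it gives $y_n=2\sqrt{n+1}-2$. For $b>2$ the right-hand side vanishes at $b/(b-2)$, and so $y_n=b/(b-2)+O(1/n)$. In every case $y_n/U_n(b)=1+O(n^{-1/2})$.

Apply Corollary 1 to $f=(U-y_n)^2$. Lemma 4 and (14) yield
$$\overline{\rm av}\big[\kappa(U,y_n)(U-y_n)^2\big]\le\frac Cn\,\overline{\rm av}[U].\tag{15}$$
Let $R=\overline{\rm av}[(U-y_n)^2]$. Since $\kappa\ge1/n$, we get $R\le C(y_n+\sqrt R)$, and hence $R=O(y_n)$. This proves (i) for $b\le2$.

For $b>2$, it shows that $\overline{\rm av}[U]=O(1)$. Using the second term of $\kappa$ in (15), we then obtain
$$\overline{\rm av}\left[\frac{(U-y_n)^2}{U+b^2}\right]=O(1/n).$$
The Cauchy-Schwarz inequality gives $\overline{\rm av}[\,|U-y_n|\,]=O(n^{-1/2})$.

(ii) The dynamics now stays in $\mathcal I$ from time zero. Let $g_0=n$ and $g_{t+1}=\Phi(g_t)$. Since $U\le n$ and $\kappa\ge1/n$, iterating (14) gives
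$$\mathbb E\,(U(Z(t))-g_t)^2=O(n)$$
uniformly in $t$.

The sequence $\ell_t=n[1-\chi\phi_t]_+$ satisfies $\ell_0=n$ and $\ell_{t+1}=[(1-1/n)\ell_t+1-\chi]_+$. With $h=\sqrt{Dn}$, we have
$$\Phi(\ell_t)\ge\ell_{t+1},\qquad\Phi(\ell_t+h)\le\ell_{t+1}+h-\frac hn+\frac Dh=\ell_{t+1}+h.$$
Since $\Phi$ is nondecreasing, induction gives $\ell_t\le g_t\le\ell_t+h$ for all $t$. This proves (ii). ∎

The case $b=2$ shows that the order $n^{-1/2}$ in Theorem 1(ii) is attained.

**Remark 4.** The loss in Theorem 2 depends on asynchrony. If all agents revised simultaneously from a profile in $\mathcal Z^*$, then $w$ would become $bw$, and the profile would remain in $\mathcal Z^*$ for every $b>1$.

## VI. Examples

The statements below follow from Theorems 1 and 2. They concern large crowds on any network, with no initially stubborn agent.

*Identical agents.* An agent with factor $b$, facing one equally accurate adviser, would put weight $b/(b+1)$ on her own measurement. The threshold $b=2$ thus corresponds to the weight $2/3$.

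| Weight on own measurement | $b$ | Long-run effective number of agents, to leading order |
|---|---|---|
| $0.6$ | $3/2$ | $3n/4$ |
| $2/3$ | $2$ | $2\sqrt n$ |
| $0.7$ | $7/3$ | $7$ |
| $0.75$ | $3$ | $3$ |

The collapse is fast. For $b=3$, a crowd that starts at an optimal equilibrium has expected precision $O(\sqrt n)$ at all times $t\ge n\log(4/3)$. At the first such time, only about a quarter of the agents have revised.

*An overconfident minority.* Let the variances be equal to one. Suppose that a fraction $\varphi$ of the agents have factor $b>1$, while all others play exact best responses. Then $\chi=\varphi(b-1)^2$. With $b=12$, one percent of the agents give $\chi=1.21$, so the crowd is not wise.

*Unbiased errors.* Again let the variances be one. Suppose that every revising agent draws $\beta=1/4$ with probability $4/5$ and $\beta=4$ with probability $1/5$. Each agent's assessment of her precision is correct on average. Yet $\chi=9/4$, and the crowd is not wise.

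## VII. Conclusions and Future Works

We have determined how much error of self-assessment myopic self-confidence adaptation can tolerate. Under Assumption 1, and starting without stubborn agents, a large crowd with miscalibration $\chi>0$ is wise if and only if $\chi\le1$. The answer is the same on every network. Hence no choice of relative interpersonal weights can move the threshold.

Several questions remain open. For heterogeneous crowds with $\chi\ge1$ we have bounded the time-averaged variance, but we have not identified the limiting distribution of the precision. Crowds that are underconfident on average and have $\chi\ge1$ are not covered, and for them the network may matter. Finally, like Como et al. (2025), we evaluate each profile by its asymptotic consensus. As self-confidence escalates, that consensus takes longer to form, so it would be useful to study a cap on self-confidence or a cost of delay.

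## Appendix: Proof of Proposition 2

We show that
$$S=\sum_i\tau_iw_i^{3/2}$$
grows exponentially along the actual dynamics, with the constraints included. Let $S^{\rm new}$ be its value after the next revision.

*Step 1: bounded increments.* Fix $t\ge1$, let $j$ be the agent who revised last, and put $M=\max_{i\ne j}w_i$. By Lemma 1, (3) and $\mu_i\ge1/(K^2n)$,
$$\frac M{K^3n}\le w_j\le\max\{\underline w_j,KM\}.\tag{16}$$
If $j$ revises again, $m_{-j}$ is unchanged, so $w_j$ decreases by a factor of at most $K^2$. If another agent revises, $w_j$ is unchanged. In both cases $\max_iw_i$ decreases by a factor of at most $K^3n$. By (3), it increases by a factor of at most $K$. Since $S/\max_iw_i^{3/2}\in[1/K,Kn]$,
$$|\log(S^{\rm new}/S)|\le C\log n.\tag{17}$$

*Step 2: positive drift.* Let $s_k=\tau_kw_k^{3/2}/S$. The Cauchy-Schwarz inequality gives
$$S_{-k}\le\sqrt{A_{-k}B_{-k}}=m_{-k}^{3/2}/V_{-k}.$$
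The new value of $w_k$ is at least $\beta m_{-k}$. Therefore
$$S^{\rm new}/S\ge(1-s_k)\big(1+\beta^{3/2}\tau_kV_{-k}\big).\tag{18}$$
On $(0,K]$, Taylor's formula gives
$$\beta^{3/2}\ge1+\tfrac32(\beta-1)+\tfrac3{8\sqrt K}(\beta-1)^2.$$
By Assumption 1(b), it follows that $\langle\beta^{3/2}\rangle\ge1+\eta$, where $\eta=3\chi/(8\sqrt K)$.

Suppose first that $X\le n^{1/6}$, so that $V=O(n^{-5/6})$. Jensen's inequality gives $S\ge A^{3/2}U_*^{-1/2}$, and (8) gives $w_k/A=O(\sqrt V)$. Hence
$$s_k=O(V^{3/4}n^{1/2})=O(n^{-1/8}).$$
By (18), Lemma 2(ii) and $\sum_ks_k=1$,
$$n\,\mathbf E\log(S^{\rm new}/S)\ge-1-O(n^{-1/8})+(1+\eta)X-O(nV^2)\ge\eta-O(n^{-1/8}).$$

Suppose next that $X>n^{1/6}$. At most one agent has $s_k>1/2$, and for her we use (17). For every other agent, (18) gives
$$\log(S^{\rm new}/S)\ge-2s_k+cV_{-k}.$$
By Lemma 2(i), $\sum_kV_{-k}=nV+O(1)$, and omitting one term changes this sum by $O(1)$. Thus
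$$n\,\mathbf E\log(S^{\rm new}/S)\ge cX-C\log n.$$

For large $n$, in both cases, the conditional drift of $\log S$ is at least $\eta/(2n)$ at every time $t\ge1$.

*Step 3: conclusion.* By (17) and the strong law for bounded martingale differences, almost surely
$$\liminf_{t\to\infty}\frac{\log S(t)}t\ge\frac\eta{2n}.$$
Hence $\max\{w_j,M\}\to\infty$, where $j$ and $M$ are defined at each time as in Step 1. By (16), both $w_j$ and $M$ tend to infinity. So the second largest coordinate of $w$ tends to infinity, and (3) gives $\min_km_{-k}\to\infty$.

All sufficiently late revisions are therefore free. Every agent revises infinitely often almost surely, so every $w_i$ tends to infinity. Equivalently, $Z(t)\to\mathbf 1$. ∎
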